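# The Limits of Joint Delay Minimization and Overload Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well queueing delay and buffer usage can be optimized together in an overloaded multi-stage network. We use the single-commodity fluid model of Wu, Wu and Modiano, with first-in-first-out (FIFO) queues that start empty and constant arrival rates that persist. We first characterize all static policies that attain their minimum delay, and disprove their conjecture that these policies must be rate-proportional.

In fully connected networks with $n$ nodes, $L$ layers and unlimited link capacities, the additional policies can reduce peak queue growth by a factor $n/(2L)$, and never by more than $\max\{n/(2L)+1,L^2\}$. For fixed $L$, approximating the optimal peak within $(1-\varepsilon)n/(2L)$ is NP-hard. A factor $5$ is achievable if $L\ge3$ and every middle layer has at least three nodes.

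We then allow general topologies, link capacities and per-node budgets on queue growth. Let $\rho$ be the overload factor, and let each path contain at most $k$ nodes with positive budget. If the minimum delay is attainable within the budgets, a linear program approaches it within a factor $1+\rho+\dots+\rho^{k-1}$. For the maximum ingress delay and each fixed $k\ge2$ and rational $\rho>1$, every smaller factor is NP-hard, even if time-varying FIFO policies are allowed. The loss disappears if packets carry one bit and may bypass queues.

## I. Introduction

An overloaded network that does not drop packets must store its excess traffic. The placement of this backlog determines how long packets wait and how soon a buffer fills. Spreading the backlog over the nodes, known as overload balancing, has been studied in multi-hop networks [2], parallel queues [3] and single-hop networks with bounded buffers [4]. Dynamic routing can minimize the total backlog over time [5], also under storage constraints [6]. These objectives do not depend on the order in which a node serves its packets. The delay of the packets from one source, or from one time window, does.

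Wu, Wu and Modiano [1] studied this delay under FIFO service. They showed that it is minimized by *rate-proportional* policies, in which all nodes of a layer have the same ratio of input rate to output rate. They proposed to optimize other metrics, including peak queue growth, over these policies by convex programming. They also conjectured that no other static policy minimizes delay [1, Conjecture 1]. If that were true, their restriction would cost nothing.

In this paper, we ask how much the restriction costs and how much of that cost an efficient algorithm can recover. Consider a $4\times4$ single-hop network with arrival rates $(24,8,8,8)$ and service rates $(12,4,4,4)$. Its backlog grows at total rate $24$. A rate-proportional policy puts half of this in the two large nodes, so one of their queues grows at rate at least $6$.

Instead, let the large ingress node send at rate $7$ to each small egress node, and let each small ingress node send at rate $5$ to the large egress node. All eight queues now grow at rate $3$. Since

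$$\frac{24}{21}\cdot\frac74=\frac85\cdot\frac{15}{12}=2,$$

every packet that arrives at time $\tau$ departs at time $2\tau$, which is optimal. This policy minimizes delay and balances the overload perfectly, but it is not rate-proportional.

Our contributions are the following.

(i) We characterize the static policies that attain the minimum delay of [1].

(ii) For fully connected networks with unlimited capacities and a fixed number of layers, we show that rate-proportional policies lose a factor of about $n/(2L)$ in peak queue growth in the worst case. No polynomial-time algorithm improves the constant $1/(2L)$ unless P = NP. With at least three layers and three nodes in every middle layer, we give a $5$-approximation.

(iii) For networks with link capacities and buffer budgets that admit the minimum delay, we prove that $1+\rho+\dots+\rho^{k-1}$ is the exact approximation threshold for the maximum ingress delay. For the average delay, we determine the threshold for large $\rho$ up to a factor that depends only on $k$.

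(iv) We show that a static policy with a one-bit bypass attains the minimum delay within the budgets whenever any policy does.

Several ingredients have precedents. The tree policies of [1, Theorem 8] already need not be proportional across a layer. Our node levels resemble the labels of thin flows in dynamic equilibria [7], [8], and their geometric reading follows the correspondence between flows and rectangle dissections [9]. The compounding of congestion along a path is familiar from networks without congestion control [10]. Recording past queueing in a packet header appears in FIFO+ [11]. Roughgarden [12] proved a threshold of a similar kind for network design with selfish users, where a trivial algorithm is best possible. We know of no earlier hardness result for the joint problem posed in [1].

Section II gives the model, and Section III characterizes the min-delay policies. Section IV minimizes queue growth subject to minimum delay, and Section V minimizes delay subject to limits on queue growth. Section VI discusses extensions.

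## II. Models, Definitions and Problem Formulation

In this section, we recall the model of [1] and define the two joint optimization problems.

### A. Network Model and Policies

The network has $n$ nodes in $L\ge2$ layers. Each link $e$ goes from one layer to the next and has capacity $c_e\in(0,\infty]$. The network is *fully connected* if all such links are present. We write $n_{\rm mid}$ for the number of nodes in the middle layers $2,\dots,L-1$.

Fluid arrives at ingress node $i$ at rate $\lambda_i>0$ at all times $t\ge0$. It may depart from any egress node $j$, whose service rate is $\mu_j>0$. Links have no transit time, nothing is dropped, and the queues $q_v(t)$ start empty. Put

$$\Lambda=\sum_i\lambda_i,\qquad M=\sum_j\mu_j,\qquad \rho=\Lambda/M,\qquad \Delta=\Lambda-M .$$

We assume that the *overload factor* $\rho$ exceeds $1$. The *shares* of the ingress and egress nodes are $p_i=\lambda_i/\Lambda$ and $r_j=\mu_j/M$.

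A packet is an infinitesimal element of fluid. A *policy* measurably assigns to each packet a path and the times at which it leaves the nodes of that path, subject to the link capacities and service rates. The policy is *FIFO* if, at every node, a packet that enters strictly earlier than another leaves no later. Such a policy may vary its rates over time and may route packets according to their history.

A *static* policy is a FIFO policy with constant link rates $0\le g_e\le c_e$, in which each node splits its output in proportion to these rates, regardless of packet history. The $g_e$ are the rates actually carried, written $\tilde{\mathbf g}$ in [1]. The total input and output rates of node $v$ satisfy $\mathrm{out}_v\le\mathrm{in}_v$. Here $\mathrm{in}_i=\lambda_i$ at an ingress node, and $\mathrm{out}_j=\min\{\mathrm{in}_j,\mu_j\}$ at an egress node.

A link or node is *used* if traffic enters it at a positive rate. We exclude static policies in which a used node has no output, since their delay is infinite. At a used node, let $\gamma_v=\mathrm{in}_v/\mathrm{out}_v$. A packet that enters $v$ at time $t$ leaves at time $\gamma_vt$. Hence a packet that arrives at time $\tau$ and takes path $P$ departs at time

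$$\sigma_P\,\tau,\qquad\text{where }\ \sigma_P=\prod_{v\in P}\gamma_v. \tag{1}$$

A static policy is *rate-proportional* if $\gamma_v$ is constant over the used nodes of each layer and every egress node serves at its full rate.

### B. Delay Metrics

Let $\bar D_i$ be the mean delay of the packets that arrive at ingress node $i$ during $[0,T]$. The average and maximum ingress delays of [1] are

$$\bar D_{\rm avg}=\sum_ip_i\bar D_i,\qquad \bar D_{\max}=\max_i\bar D_i .$$

Rate-proportional policies make both equal to $D^*=(\rho-1)T/2$ [1, Theorem 3]. We call any policy *min-delay* if both metrics equal $D^*$ for every $T$.

**Lemma 1.** *Every policy has $\bar D_{\max}\ge\bar D_{\rm avg}\ge D^*$. A policy is min-delay if and only if almost every packet departs at $\rho$ times its arrival time. In that case every egress node always serves at its full rate.*

*Proof.* Let $A(t)$ be the volume that arrives during $[0,T]$ and departs by time $t$. Since $A(t)\le\min\{Mt,\Lambda T\}$, the mean departure time of these packets is

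$$\frac1{\Lambda T}\int_0^\infty(\Lambda T-A(t))\,dt\ \ge\ \frac{\rho T}2 .$$

Their mean arrival time is $T/2$, which gives the bound. Equality forces these packets to use all service capacity during $[0,\rho T]$. Thus, up to a null set, they depart by time $\rho T$ and all later packets depart after it. Applying this to every rational $T$ proves necessity. Sufficiency is immediate. ∎

For a static policy, both metrics are proportional to $T$. So $\bar D_{\rm avg}=D^*$ for one $T$ already implies that it is min-delay.

### C. Problem Formulation

The first problem is overload balancing at minimum delay [1, Section VI-A]. The normalized *peak growth* of a static policy is

$$z(\mathbf g)=\frac1\Delta\max_v(\mathrm{in}_v-\mathrm{out}_v).$$

Let $z^*$ be its infimum over static min-delay policies, and let $z_{\rm RP}$ be its minimum over rate-proportional policies. The total backlog grows at rate $\Delta$, so $z^*\ge1/n$.

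The second problem is delay minimization under budgets $b_v\ge0$. A policy *respects* $\mathbf b$ if $q_v(t)\le b_vt$ for all $v$ and $t$. One may think of $b_v$ as a buffer size divided by the duration of overload that the buffer must withstand. The *buffer depth* $k$ is the largest number of nodes with $b_v>0$ on an ingress-to-egress path.

In complexity statements, all finite data are rational and written in binary.

## III. The Static Min-Delay Region

In this section, we describe all static min-delay policies. A *unit flow* is a vector $\mathbf x\ge0$ on the links that has supplies $p_i$ and demands $r_j$ and is conserved at middle nodes. We write $x_v$ for the flow through node $v$.

**Theorem 1.** *A static policy $\mathbf g$ is min-delay if and only if there are a unit flow $\mathbf x$ with the same support as $\mathbf g$, and levels $0\le\phi_v^-\le\phi_v^+\le1$ at the used nodes, such that $\phi^-=0$ at ingress nodes, $\phi^+=1$ at egress nodes, and*

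$$\phi_u^+=\phi_v^-,\qquad g_{uv}=(\Lambda-\Delta\phi_u^+)\,x_{uv} \tag{2}$$

*on every used link $(u,v)$. With $h_v=\phi_v^+-\phi_v^-$, the queue at $v$ then grows at rate*

$$\mathrm{in}_v-\mathrm{out}_v=\Delta\,x_vh_v. \tag{3}$$

*The policy is rate-proportional if and only if the levels depend only on the layer.*

*Proof.* Every path of used links carries a positive fraction of the packets. By (1) and Lemma 1, the policy is min-delay exactly when all these paths have $\sigma_P=\rho$.

Suppose this holds. Any two used paths leading to $v$ can be completed by a common suffix. They therefore have the same product $s_v^-$ of ratios before $v$. Put $s_v^+=\gamma_vs_v^-$, so that $1\le s_v^-\le s_v^+\le\rho$. Define the levels by $\Lambda-\Delta\phi_v^\pm=\Lambda/s_v^\pm$.

Let $x_e$ be the fraction of arriving packets whose path contains $e$. The packets that cross $(u,v)$ by time $t$ are those routed over it that arrived by time $t/s_u^+$. Hence $g_{uv}=\Lambda x_{uv}/s_u^+$, which gives (2). The same count at egress node $j$ gives $\mu_j=Mx_j$, so $\mathbf x$ is a unit flow.

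Conversely, (2) and the boundary conditions give

$$\mathrm{in}_v=(\Lambda-\Delta\phi_v^-)x_v,\qquad \mathrm{out}_v=(\Lambda-\Delta\phi_v^+)x_v .$$

The product in (1) then telescopes to $\Lambda/M=\rho$. These formulas also give (3) and the last assertion. ∎

We call $\phi_u^+$ the *level* of a used link $(u,v)$. By (3), each node can be viewed as a rectangle of width $x_v$ and *height* $h_v$, whose area is its share of the backlog. Minimum delay requires only that the heights along each used path sum to $1$. Rate-proportional policies further require the rectangles to lie in horizontal strips, one for each layer.

**Corollary 1.** *Consider fully connected networks with unlimited capacities.*

*(a) For $L=2$, every static min-delay policy is rate-proportional if and only if no nonempty proper set of ingress nodes has the same total share as a set of egress nodes.*

*(b) For $L\ge3$, if the first two layers have at least two nodes each, some static min-delay policy is not rate-proportional.*

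*Proof.* (a) Used links with a common endpoint have the same level. So two different levels require two connected components of used links, and either component gives sets of equal share. Conversely, given such sets, route one to the other at level $0$ and route the remaining traffic at level $1$.

(b) Route one ingress node to one second-layer node at level $0$. Route the other ingress nodes to another second-layer node at level $1$, and use level $1$ on all later links. ∎

Thus Conjecture 1 of [1] is false. The example in Section I also shows that the necessity clause of [1, Theorem 2] needs a further hypothesis, such as connectedness of the used links.

## IV. Overload Balancing at Minimum Delay

In this section, we compare $z_{\rm RP}$ with $z^*$ in fully connected networks. We first bound the gap, and then ask whether it can be closed efficiently.

### A. The Loss of Rate-Proportional Policies

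**Theorem 2.** *Every fully connected network with unlimited capacities satisfies*

$$\frac{z_{\rm RP}}{z^*}\le\max\Big\{\frac n{2L}+1,\ L^2\Big\}.$$

*For every $L\ge2$, $\rho>1$ and even $n\ge2L$, some such network has $z^*=1/n$ and $z_{\rm RP}=1/(2L)$.*

*Proof.* Let $p=\max_ip_i$, $r=\max_jr_j$ and $S=1/p+1/r+n_{\rm mid}$. Suppose the widest node of layer $l$ has width $w_l$. By (3), the best choice of layer heights gives peak growth $1/\sum_lw_l^{-1}$. Splitting the flow evenly in each middle layer is optimal, so

$$z_{\rm RP}=1/S. \tag{4}$$

Now take a static min-delay policy with peak growth $z\ge1/n$. If $S\ge2L$, then $1/(Sz)\le n/(2L)$. So assume $S<2L$, and note that $n_{\rm mid}+2\le S$.

Fix an ingress node of share $p$ and an egress node of share $r$. Let $\omega$ be the fraction of all packets that use both. Their paths lie in a set of $n_{\rm mid}+2$ nodes, and the heights on each path sum to $1$. Summing (3) over this set gives

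$$\omega\le(n_{\rm mid}+2)z\le Sz .$$

If some middle layer has a single node, a packet's egress node is independent of its ingress node, so $\omega=pr$. Then $1/(Sz)\le1/(pr)\le(S/2)^2<L^2$.

Otherwise $n_{\rm mid}\ge2L-4$. Since $\omega\ge p+r-1$, we have $p+r\le1+2Lz$. Therefore

$$S\ge2L-4+\frac4{p+r}\ge\frac{2L}{1+2Lz},$$

and $1/(Sz)\le1/(2Lz)+1\le n/(2L)+1$.

For the example, write $n=2(N+L-1)$. Give the ingress and egress layers each one large node of share $1/2$ and $N$ small nodes of share $1/(2N)$. Give each middle layer two nodes. Then $S=2L$.

Divide the middle nodes into two *lanes*, each containing one node from every middle layer. Route the large ingress node through one lane to the small egress nodes. Route the small ingress nodes through the other lane to the large egress node. Give the small nodes height $2N/n$ and all other nodes height $2/n$. The heights on every used path sum to $1$, and every node has area $1/n$. ∎

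### B. A Matching Computational Lower Bound

**Theorem 3.** *Fix $L\ge2$, a rational $\rho>1$ and $\varepsilon\in(0,1)$. It is NP-hard to approximate $z^*$ within a factor $(1-\varepsilon)n/(2L)$ in fully connected $L$-layer networks with unlimited capacities and overload factor $\rho$. This holds with two nodes in each middle layer.*

The proof is in Appendix A. By Theorems 2 and 3, the method of [1] can be off by a factor linear in $n$. Yet for fixed $L$, no polynomial-time algorithm improves even the leading constant of its guarantee, unless P = NP.

### C. Wider Middle Layers

The hard instances require the traffic to be divided exactly between two lanes. A third middle node can absorb the remainder, and this removes the obstacle.

**Theorem 4.** *Consider a fully connected network with unlimited capacities, $L\ge3$, and at least three nodes in each middle layer. A static min-delay policy with peak growth at most $5z^*$ can be found in polynomial time.*

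*Proof.* Reserve two disjoint lanes, numbered $0$ and $1$. This leaves $n_s=n_{\rm mid}-2(L-2)\ge n_{\rm mid}/3$ *spare* middle nodes. Put

$$F(\zeta)=\sum_{i:\,p_i\le\zeta}p_i+\sum_{j:\,r_j\le\zeta}r_j .$$

By sorting the shares, find the least $\zeta$ with $F(\zeta)+n_s\zeta\ge1$.

Select ingress and egress nodes of share at most $\zeta$ one at a time. Stop when none remain or the next would raise the total share above $1$. Let $\alpha$ and $\beta$ be the total selected ingress and egress shares. In either case, $\omega=1-\alpha-\beta$ lies in $[0,n_s\zeta]$. Route three flows:

- flow $\alpha$ from the selected ingress nodes along lane $1$ to unselected egress nodes;
- flow $\beta$ from unselected ingress nodes along lane $0$ to the selected egress nodes;
- for each spare node, flow $\omega/n_s$ from unselected ingress nodes along lane $0$, through that node, and then along lane $1$ to unselected egress nodes.

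The unselected ingress and egress shares are $\beta+\omega$ and $\alpha+\omega$, so these flows can be chosen to form a unit flow. Give the selected and spare nodes height $1$, and all other nodes height $0$. Theorem 1 yields a min-delay policy with peak growth at most $\zeta$.

Now take any static min-delay policy, with peak growth $z$. At least a fraction $1-F(5z)$ of its packets use an ingress node and an egress node whose shares both exceed $5z$. These nodes have height below $1/5$. The middle nodes on each such path therefore have total height above $3/5$. Summing (3) over the middle nodes gives

$$\tfrac35\,(1-F(5z))\le n_{\rm mid}z\le3n_sz .$$

Hence $F(5z)+5n_sz\ge1$, and $\zeta\le5z$. ∎

For example, add one node to each middle layer of the network in Theorem 2, with $L\ge3$. Then $z_{\rm RP}=1/(3L-2)$, while this algorithm achieves at most $1/(2N)$.

## V. Delay Minimization under Buffer Budgets

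In this section, we allow arbitrary multi-stage topologies and link capacities. We keep the budgets fixed and ask how closely the minimum delay can be approached. Define

$$\Gamma_k=1+\rho+\dots+\rho^{k-1}=\frac{\rho^k-1}{\rho-1}.$$

### A. A Linear Programming Policy

We drop the requirement in (2) that links leaving the same node, or entering the same node, share a level. This leaves a linear system in a unit flow $\mathbf x$ and link rates $\mathbf g$:

$$Mx_e\le g_e\le\min\{\Lambda x_e,c_e\}\quad\forall e,\qquad 0\le\mathrm{in}_v-\mathrm{out}_v\le b_v\quad\forall v. \tag{5}$$

Here $\mathrm{in}_i=\lambda_i$ at ingress nodes and $\mathrm{out}_j=\mu_j$ at egress nodes.

**Theorem 5.** *If some min-delay policy respects $\mathbf b$, then (5) is feasible. That policy need not be static or FIFO. For every solution of (5), the static policy $\mathbf g$ respects $\mathbf b$ and has*

$$\bar D_{\rm avg}\le\bar D_{\max}\le\Gamma_kD^*,$$

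*where $k$ is the buffer depth.*

*Proof.* We average the given policy over logarithmic time. Fix $H>1$ and consider the packets with arrival time $\tau\in[1,H]$. Let $\nu$ be their volume measure. By Lemma 1, a packet that uses link $e$ crosses it at a time $t_e\in[\tau,\rho\tau]$. Integrating over the packets that use $e$, set

$$x_e=\frac1{\Lambda\ln H}\int\frac{d\nu}\tau,\qquad g_e=\frac1{\ln H}\int\frac{d\nu}{t_e}.$$

Then $Mx_e\le g_e\le\Lambda x_e$. The vector $\mathbf x$ is conserved at middle nodes and has supplies $p_i$. These packets leave egress node $j$ at rate $\mu_j$ during $[\rho,\rho H]$, so the demands are $r_j$.

All crossing times lie in $[1,\rho H]$. Hence $g_e\le c_e\ln(\rho H)/\ln H$.

Let $t^-$ and $t^+$ be the times at which a packet enters and leaves $v$. At every node, including ingress and egress nodes,

$$0\le\mathrm{in}_v-\mathrm{out}_v=\frac1{\ln H}\int\Big(\frac1{t^-}-\frac1{t^+}\Big)d\nu\le\frac1{\ln H}\int_1^{\rho H}\frac{q_v(t)}{t^2}\,dt\le b_v\frac{\ln(\rho H)}{\ln H}.$$

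The vectors $(\mathbf x,\mathbf g)$ are bounded, and any limit point as $H\to\infty$ solves (5).

Every solution of (5) has $\mathrm{in}_v\le\Lambda x_v$ and $\mathrm{out}_v\ge Mx_v$. Thus $\gamma_v\le\rho$ at every used node, and $\gamma_v=1$ if $b_v=0$. So $\sigma_P\le\rho^k$ on every used path, and (1) gives the delay bound. ∎

### B. The Exact Approximation Threshold

The last step allows a packet to suffer the full factor $\rho$ at every buffer, although an optimal policy imposes that factor only once in total. Nevertheless, the bound cannot be improved.

**Theorem 6.** *Fix $k\ge2$, a rational $\rho>1$ and $\varepsilon\in(0,1)$. Consider $2k$-layer networks with finite link capacities, overload factor $\rho$ and budgets of buffer depth $k$. It is NP-hard to distinguish between the following cases.*

- *Yes: some static min-delay policy respects $\mathbf b$.*
- *No: every FIFO policy that respects $\mathbf b$ has $\bar D_{\max}>(\Gamma_k-\varepsilon)D^*$ for every $T$.*

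*There is also an absolute constant $c_0>0$ such that, if $(c_0\rho)^k>\rho$, the same holds with the inequality in the No case replaced by*

$$\bar D_{\rm avg}\ge\frac{(c_0\rho)^k-1}{\rho-1}\,D^* .$$

The proof is in Appendix B. It uses a source without a buffer, which forces long queues at all but a few nodes in a given group. Traffic that has already waited avoids waiting again only if those few nodes form a set cover. We arrange copies of this construction in a tree. If no small cover exists, the packets from some leaf wait at every level.

The delay of a given static policy can be computed in polynomial time by a backward recursion over the layers. Thus, unless P = NP, no polynomial-time algorithm can replace $\Gamma_k$ by $\Gamma_k-\varepsilon$ in Theorem 5. The No case also covers policies that know $T$, change their rates over time, or route by packet history. For the average delay and fixed $k$, the upper and lower bounds are both of order $\rho^{k-1}$ as $\rho\to\infty$.

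## VI. Extensions and Discussions

In this section, we show that balancing remains hard when extra delay is allowed, and that a small departure from FIFO removes the difficulty.

### A. Equal Budgets and Approximate Delay

Theorem 3 concerns static policies with exactly minimum delay, and its proof uses large numbers. With link capacities, nearly the same hardness holds without these features.

**Corollary 2.** *Fix a rational $\rho>1$ and $\varepsilon\in(0,1)$. Given a four-layer network with link capacities and overload factor $\rho$, and a number $\beta$, it is NP-hard to distinguish between the following cases.*

- *Some static min-delay policy has $q_v(t)\le\beta t$ for all $v$ and $t$.*
- *Every FIFO policy with $q_v(t)\le n^{1-\varepsilon}\beta t$ for all $v$ and $t$ has $\bar D_{\max}>(1+\rho-\varepsilon)D^*$.*

The proof is in Appendix C. The exponent of $n$ is best possible. In the first case $\beta\ge\Delta/n$, and a maximum flow computation finds a unit flow with $M\mathbf x\le\mathbf c$. The policy $\mathbf g=M\mathbf x$ is rate-proportional, and each of its queues grows at rate at most $\Delta\le n\beta$.

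### B. One-Bit Bypass Policies

In a *bypass policy*, each packet carries a bit that marks whether it has waited. Every node puts a fixed fraction of its unmarked input in one FIFO buffer, serves that buffer at a fixed rate, and marks the packets it releases. All other packets are forwarded immediately. Routing fractions are fixed but may depend on the bit.

**Proposition 1.** *A min-delay policy of any kind respects $\mathbf b$ if and only if (5) is feasible. In that case a min-delay bypass policy that respects $\mathbf b$ can be found in polynomial time.*

*Proof.* Theorem 5 gives necessity. Given a solution of (5), send unmarked and marked traffic over link $e$ at the respective rates

$$g_e^0=\frac\Lambda\Delta(g_e-Mx_e),\qquad g_e^1=\frac M\Delta(\Lambda x_e-g_e).$$

These are nonnegative and sum to $g_e$. Applied to external arrivals and departures, the same formulas make all arrivals unmarked and all departures marked.

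Let $d_v=\mathrm{in}_v-\mathrm{out}_v$. At node $v$, the unmarked rate falls by $\Lambda d_v/\Delta$ and the marked rate rises by $Md_v/\Delta$. Use these as the input and service rates of its buffer. The buffer then grows at rate $d_v\le b_v$. Each packet enters exactly one buffer, at its arrival time $\tau$, and leaves it at time $\rho\tau$. Lemma 1 completes the proof. ∎

**Remark.** The factor $\Gamma_k$ is also the exact worst-case cost of FIFO for $\bar D_{\max}$ when (5) is feasible, with no complexity assumption. Take $Q>1$ and a chain $v_1,\dots,v_k$ leading to an egress node of service rate $Q^{k-1}$. The link leaving $v_j$ has capacity $Q^{j-1}$. Traffic arrives at $v_1$ at rate $\rho$. For $j\ge2$, a separate path brings new traffic to $v_j$ at rate $\rho(Q^{j-1}-Q^{j-2})$. Give the nodes $v_j$ budget $\Delta$ and all other nodes budget $0$.

Buffering each packet only at its first chain node is a min-delay bypass policy. Under any FIFO policy that respects the budgets, a packet that enters $v_j$ at time $t$ leaves no earlier than $\rho(1-1/Q)t$. The resulting lower bound on $\bar D_{\max}/D^*$ tends to $\Gamma_k$ as $Q\to\infty$.

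## VII. Conclusion and Future Work

We characterized the static min-delay policies of an overloaded fluid network and found sharp approximation thresholds for two ways of combining delay with buffer usage. Rate-proportional policies can balance the overload poorly, but on fully connected networks with unlimited capacities and fixed $L$, their worst-case guarantee is asymptotically the best achievable in polynomial time unless P = NP. Wider middle layers permit a constant-factor approximation, and a bypass makes the joint problem a linear program.

Three questions remain open. The first is the exact threshold for the average delay. The second is the threshold in terms of $L$ alone, since our hard instances use two layers for each unit of buffer depth. The third concerns overloads that end at time $T$. Our delay lower bounds rely on arrivals that continue while the measured packets are in the network, as do the delay formulas of [1].

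## Appendix

### A. Proof of Theorem 3

We reduce from Subset Sum, which is NP-complete [13]. An instance consists of positive integers $a_1,\dots,a_m$ with sum $A$, and an integer target $0<B<A$. Put

$$U=A+1,\qquad N=\lceil(m+2L)/\varepsilon\rceil .$$

The ingress layer has a large node of weight $NU-B$, then $N$ small nodes of weight $U$, and $m$ item nodes of weights $a_1,\dots,a_m$. The egress layer has a large node of weight $NU+A-B$ and $N$ small nodes of weight $U$. Both layers have total weight $W=2NU+A-B$. Arrival rates are $\rho$ times the weights, and service rates equal the weights. Each middle layer has two nodes, so $n=2N+m+2L-2$.

**Case 1: some set $I$ of items sums to $B$.** Route the large ingress node and the items in $I$ through one lane to the small egress nodes, at level $0$. Route all other ingress nodes through the other lane to the large egress node, at level $1$. Only small nodes and item nodes have positive height. Theorem 1 gives $z^*\le U/W$.

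**Case 2: no set of items sums to $B$.** Put $w=(NU-B)/W<1/2$. We show that every static min-delay policy has peak growth $z\ge w/L$.

Starting at the large ingress node $u_1$, we can follow used links through nodes $u_1,\dots,u_{L-1}$ of width at least $w$. Indeed, if $u_l$ sends to only one node of the next middle layer, that node has width at least $w$. If it sends to both, one of them has width at least $1/2$. Working backward in the same way, we find a used path $v_2,\dots,v_L$ of nodes of width at least $w$ that ends at the large egress node.

For $1\le l<L$, put $\alpha_l=\phi^+_{u_l}$ and $\beta_l=\phi^-_{v_{l+1}}$. If $\alpha_l=\beta_l$ for some $l$, the heights of $u_1,\dots,u_l,v_{l+1},\dots,v_L$ sum to $1$. Each is at most $z/w$, so $z\ge w/L$.

Suppose instead that $\alpha_l\ne\beta_l$ for every $l$. Each middle layer $l$ then consists of $u_l$, with levels $(\alpha_{l-1},\alpha_l)$, and $v_l$, with levels $(\beta_{l-1},\beta_l)$. Let $X$ consist of the ingress nodes with $\phi^+=\alpha_1$, the nodes $u_2,\dots,u_{L-1}$, and the egress nodes with $\phi^-=\alpha_{L-1}$.

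A used link from layer $l$ has its tail in $X$ exactly when its level is $\alpha_l$. The same holds for its head. So no flow enters or leaves $X$ over a link, and the ingress and egress weights in $X$ are equal. The set $X$ contains the large ingress node but not the large egress node. Reducing modulo $U$, the items in $X$ have a sum congruent to $B$. Both numbers lie in $[0,U)$, so they are equal, a contradiction.

Thus $z^*\ge w/L>(N-1)U/(LW)$ in Case 2. The bounds in the two cases differ by a factor greater than

$$\frac{N-1}L>(1-\varepsilon)\frac{N+m/2+L-1}L=(1-\varepsilon)\frac n{2L}.$$

An approximation within the stated factor would therefore decide Subset Sum. ∎

### B. Proof of Theorem 6

We use two known results.

- **Set Cover** [14], [15]. For every constant $C$, given a set system and an integer $K$, it is NP-hard to distinguish whether some cover has at most $K$ sets or every cover has more than $CK$ sets.
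- **Vertex Cover** [16]. There is a constant $\delta\in(0,1]$ such that, given a $3$-regular graph and an integer $K$, it is NP-hard to distinguish whether some vertex cover has at most $K$ vertices or every vertex cover has more than $(1+\delta)K$ vertices.

**Construction.** Take $R$ sets, each of size at most $s$, that together cover $m$ elements. We may assume $1\le K<R$. Define

$$f_1=1,\qquad a_j=sf_{j-1},\qquad f_j=mf_{j-1}+(R-K)a_j\qquad(j\ge2).$$

We build blocks $\mathcal B_1,\dots,\mathcal B_k$. Block $\mathcal B_j$ has total arrival rate $\rho f_j$ and a single output node in layer $2j$.

Block $\mathcal B_1$ has one ingress node, called a *leaf*, with arrival rate $\rho$ and budget $\rho-1$. A link of capacity $1$ joins it to the output node. For $j\ge2$, block $\mathcal B_j$ has the following parts in addition to its output node.

1. There is one *set node* in layer $2j-1$ for each set. It has budget $(\rho-1)a_j$ and a link of capacity $a_j$ to the output node.
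2. There is one copy of $\mathcal B_{j-1}$ for each element. Its output node has a link of capacity $f_{j-1}$ to the node of every set containing that element.
3. There is a *feeder*, which is a path through layers $1,\dots,2j-2$. Its arrival rate and its internal link capacities equal $(R-K)\rho a_j$. Its last node has a link of capacity $\rho a_j$ to every set node.

All other budgets are zero. The network is $\mathcal B_k$, and its output node is the only egress node, with service rate $f_k$. It has $2k$ layers, overload factor $\rho$ and buffer depth $k$. For fixed $k$ and $\rho$, its size and all its rates are polynomially bounded.

**The Yes case.** Take a cover and enlarge it to exactly $K$ sets. We define rates recursively so that every copy of $\mathcal B_j$ emits at rate $f_j$. Each leaf sends at rate $1$.

In $\mathcal B_j$, the feeder sends at rate $\rho a_j$ to each of the $R-K$ set nodes outside the cover, and these nodes serve at rate $a_j$. Each copy of $\mathcal B_{j-1}$ sends its output to a set of the cover that contains its element. Such a set node receives at rate at most $sf_{j-1}=a_j$ and forwards everything immediately.

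The budgets are respected. Every used path has one node with $\gamma_v=\rho$, and all its other nodes have $\gamma_v=1$. The policy is therefore min-delay.

**Slow nodes.** Fix any FIFO policy and $\eta\in(0,1)$, and put $\theta=(1-\eta)\rho$. Call a set node *slow at time $t$* if every packet that enters it at time $t$ or later leaves at time $\theta t$ or later.

**Lemma 2.** *Suppose the feeder of a copy of $\mathcal B_j$ holds a volume of at most $\kappa\rho a_jt$ at time $t>0$. Then all but at most $(K+\kappa)/\eta$ of the $R$ set nodes it feeds are slow at time $t$.*

*Proof.* Let $y_v\le\rho a_jt$ be the volume that set node $v$ has received from the feeder before time $t$. The feeder has delivered at least $(R-K-\kappa)\rho a_jt$, so

$$\sum_v(\rho a_jt-y_v)\le(K+\kappa)\rho a_jt .$$

The terms are nonnegative. Hence at most $(K+\kappa)/\eta$ set nodes have $y_v<\theta a_jt$.

At any other set node, a packet that enters at time $t$ or later is preceded by a volume of at least $\theta a_jt$. By FIFO, this volume leaves no later than the packet. The only outgoing link has capacity $a_j$, so the packet cannot leave before time $\theta t$. ∎

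**The No case for $\bar D_{\max}$.** Choose an integer

$$J>\frac{(k+1)\rho^k}{\varepsilon(\rho-1)},$$

and put $\eta=1/J$ and $C=2J^2$. Suppose every cover has more than $CK$ sets. If the policy respects the budgets, Lemma 2 applies with $\kappa=0$. For later use, we assume only that it applies with $\kappa\le K$.

Fix $T$ and let $\tau_i=iT/J$ for $1\le i<J$. In any copy of $\mathcal B_j$ with $j\ge2$, consider the set nodes in layer $2j-1$ that fail to be slow at one or more of the times $\theta^{j-1}\tau_i$. There are at most $(J-1)\cdot2KJ<CK$ of them, so they do not form a cover. Some element therefore lies only in sets that are slow at all these times.

Start at $\mathcal B_k$ and repeatedly pass to the copy belonging to such an element. This process ends at a leaf. Consider a packet that arrives there at time $\tau_i$ or later. It leaves the leaf no earlier than $\rho\tau_i\ge\theta\tau_i$. By induction on $j$, whichever set node it enters in layer $2j-1$, it enters no earlier than $\theta^{j-1}\tau_i$ and leaves no earlier than $\theta^j\tau_i$. It thus departs no earlier than $\theta^k\tau_i$.

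Averaging over the arrivals at this leaf during $[0,T]$ gives

$$\bar D_{\max}\ge\frac1J\sum_{i=1}^{J-1}\theta^k\tau_i-\frac T2=\frac T2\Big[\Big(1-\frac1J\Big)^{k+1}\rho^k-1\Big]>(\Gamma_k-\varepsilon)D^* .$$

The last step uses $(1-1/J)^{k+1}\ge1-(k+1)/J$ and the choice of $J$.

**The No case for $\bar D_{\rm avg}$.** Apply the construction to a $3$-regular graph, with vertices as sets and edges as elements. Then $s=3$ and $m=3R/2$. We may assume $K\ge R/2$, since no smaller vertex cover exists. Suppose every vertex cover has more than $(1+\delta)K$ vertices.

Take $\kappa=0$ and $\eta=1/(1+\delta/2)$, so that $\theta\ge\delta\rho/3$. In each copy of $\mathcal B_j$ with $j\ge2$, at most $(1+\delta/2)K$ set nodes in layer $2j-1$ fail to be slow at time $\theta^{j-1}T/2$. They leave more than $\delta K/2\ge\delta R/4$ edges uncovered, because adding one endpoint of each uncovered edge produces a vertex cover.

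Descending through all uncovered edges, we reach at least $(\delta R/4)^{k-1}$ leaves. Each leaf has share $1/f_k$, and

$$f_k=\big(m+3(R-K)\big)^{k-1}\le(3R)^{k-1}.$$

These leaves thus have total share at least $(\delta/12)^{k-1}$. By the same induction as before, packets that arrive at them during $[T/2,T]$ depart no earlier than $\theta^kT/2$. Therefore

$$\bar D_{\rm avg}\ge\Big(\frac\delta{12}\Big)^{k-1}\frac{\theta^kT}4-\frac T2\ge\frac T2\Big[\Big(\frac{\delta^2\rho}{36}\Big)^k-1\Big].$$

This is the stated bound with $c_0=\delta^2/36$. ∎

### C. Proof of Corollary 2

Take $k=2$ and the Set Cover instance used for $\bar D_{\max}$ in Appendix B. Replace it by $N$ disjoint copies, and replace $K$ by $NK$. This preserves the gap $C$ and the bound $s$ on the set sizes. The resulting network has $n=N(2m+R)+3$ nodes. Choose

$$N=\big(2(2m+R+3)\big)^{\lceil1/\varepsilon\rceil},$$

so that $n^{1-\varepsilon}\le N/2$. Let $\beta=(\rho-1)s$.

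In the Yes case, the policy of Appendix B has no queue growing faster than $\beta$.

In the No case, take a FIFO policy with $q_v(t)\le n^{1-\varepsilon}\beta t$ at every node. The feeder has two nodes, so it holds at most $N\beta t\le N\rho a_2t$. Lemma 2 applies with $\kappa=N\le NK$. The argument for $\bar D_{\max}$ used no other limit on the queues, so it gives $\bar D_{\max}>(1+\rho-\varepsilon)D^*$. ∎
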